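# DYNAMIC WEIGHTS WITHOUT A COMMON POINT: A SHARP DEMICONTRACTIVITY CONSTANT AND THE CRITICAL ORDER OF RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the inertial dynamic subgradient algorithm of Khonchaliew, Nimana and Petrot does when its constraints have no common point. We consider projections onto $M\ge2$ closed convex sets in a real Hilbert space, averaged with weights proportional to the distances to the sets. The fixed points of this average are the minimizers of the sum of the cubed distances. Assuming that a minimizer exists, we prove that the average is demicontractive and find the best constant. For a strongly monotone bifunction with Lipschitz diagonal subdifferential, the algorithm then converges strongly to the equilibrium over these minimizers, provided that its relaxation parameters stay in a compact subset of $(0,\,2/(1+\sqrt{M-1}))$. The order $M^{-1/2}$ is optimal: a larger constant multiple of it allows bounded nonconvergent sequences, already in the plane.

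**Keywords.** Equilibrium problems, Inconsistent feasibility problems, Dynamic weights, Demicontractive mapping, Inertial method, Relaxation parameter.

## 1. Introduction

Given a closed convex subset $C$ of a real Hilbert space $H$ and a bifunction $f:H\times H\to\mathbb R$, the equilibrium problem of Blum and Oettli [2] is:

$$\text{Find } x^*\in C\ \text{ such that }\ f(x^*,y)\ge0,\quad\forall y\in C.\tag{1.1}$$

Often $C$ is the intersection of simple closed convex sets $C_1,\dots,C_M$. Let $P_j$ be the metric projection onto $C_j$, and put $d_j(x)=\|x-P_jx\|$ and $S(x)=\sum_jd_j(x)$.

In 2025, Khonchaliew, Nimana and Petrot [10] proposed an algorithm for (1.1) over the common fixed points of quasi-nonexpansive mappings. Its distinctive feature is a dynamic weight, see also [12]. For projections, the weight tested in [10] gives the mapping

$$Ux=\sum_{j=1}^M\frac{d_j(x)}{S(x)}\,P_jx\quad\text{if }S(x)>0,\qquad Ux=x\quad\text{if }S(x)=0.\tag{1.2}$$

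The algorithm then takes the following form, where $\delta$ and $L$ are the constants in (A1) and (A3) below.

> **Algorithm 1. Inertial Dynamic Subgradient Algorithm (IDSA) [10]**
>
> **Initialization.** Fix $\tau\in[0,1)$ and $\mu\in(0,2\delta/L^2)$. Take $0<\inf\alpha_k\le\sup\alpha_k<1$, $\beta_k\in(0,1)$ with $\beta_k\to0$ and $\sum\beta_k=\infty$, and $\varepsilon_k\ge0$ with $\varepsilon_k/\beta_k\to0$. Take $x_0,x_1\in H$. For $k\ge1$, repeat the following steps.
>
> **Step 1.** Let $\bar\theta_k=\min\{\tau,\varepsilon_k/\|x_k-x_{k-1}\|\}$, or $\bar\theta_k=\tau$ if $x_k=x_{k-1}$. With $\theta_k\in[0,\bar\theta_k]$, set $w_k=x_k+\theta_k(x_k-x_{k-1})$.
>
> **Step 2.** Set $y_k=w_k+\alpha_k(Uw_k-w_k)$.
>
> **Step 3.** With $g_k\in\partial_2f(y_k,y_k)$, set $x_{k+1}=y_k-\mu\beta_kg_k$.

The convergence theorem of [10] requires $\bigcap_jC_j\ne\emptyset$, which a user often cannot check. With constant weights this requirement can be dropped. The averaged projection is then firmly nonexpansive, and its fixed points are the least-squares solutions. When these exist, the simultaneous projection method converges weakly for relaxations in a compact subset of $(0,2)$, whatever the value of $M$ [6]. The hybrid steepest descent method solves strongly monotone Lipschitz variational inequalities over the same set [13].

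Less is known for weights that depend on the current point; see the survey [5]. The closest result is that of Iusem and De Pierro [9]. They renormalize fixed weights over the violated constraints and prove local convergence in the inconsistent case. Minimization of general functions of the distances is studied in [3, 4]. When all the sets are points, (1.2) is Cooper's generalized Weiszfeld map [7] for the exponent three.

In this paper, we ask whether the IDSA also survives inconsistency. Put

$$\Phi(x)=\frac13\sum_{j=1}^Md_j(x)^3,\qquad Z=\operatorname{argmin}\Phi,$$

and suppose that $Z\neq\emptyset$ and $M\ge2$. We prove the inequality

$$\langle x-Ux,\,x-z\rangle\ge\frac{\|x-Ux\|^2}{1+\sqrt{M-1}},\qquad\forall x\in H,\ z\in Z,$$

whose constant is the best possible. It follows that, under the assumptions of [10] on $f$, the IDSA solves (1.1) over $Z$ whenever $\sup\alpha_k<2/(1+\sqrt{M-1})$. We then show that a restriction of this order is necessary for convergence itself. To our knowledge, these are the first global results on (1.2) for general convex sets without a common point.

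Section 2 collects the tools. Section 3 proves the inequality, the convergence theorem and the nonconvergence theorem. Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

We write $F(T)$ for the fixed point set of a mapping $T$, and $\partial_2f(x,x)$ for the subdifferential of $f(x,\cdot)$ at $x$.

**Definition 2.1.** *Let $T:H\to H$ with $F(T)\ne\emptyset$, and let $\varrho\in[0,1)$. The mapping $T$ is $\varrho$-demicontractive [8, 11] if*

$$\|Tx-z\|^2\le\|x-z\|^2+\varrho\|x-Tx\|^2,\qquad\forall x\in H,\ z\in F(T).$$

*It is quasi-nonexpansive if this holds with $\varrho=0$.*

**Definition 2.2.** *The mapping $I-T$ is demiclosed at zero if $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $Tx=x$.*

**Lemma 2.3.** [1] *Let $C\subset H$ be nonempty, closed and convex. Then $\langle x-P_Cx,\,y-P_Cx\rangle\le0$ for all $x\in H$ and $y\in C$. The distance function $d_C$ is convex and $1$-Lipschitz, and $d_C^2$ is Fréchet differentiable with gradient $2(I-P_C)$.*

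## 3. Main Results

We work under the following conditions. The first three are those of [10].

- (A1) $f(x,x)=0$ and $f(x,y)+f(y,x)\le-\delta\|x-y\|^2$ for all $x,y\in H$, where $\delta>0$.
- (A2) Each $f(x,\cdot)$ is convex, subdifferentiable and lower semicontinuous.
- (A3) The map $x\mapsto\partial_2f(x,x)$ is bounded on bounded sets, and $\|u-v\|\le L\|x-y\|$ whenever $u\in\partial_2f(x,x)$ and $v\in\partial_2f(y,y)$.
- (A4) The sets $C_1,\dots,C_M$ are nonempty, closed and convex, and $Z\ne\emptyset$.

The set $Z$ is nonempty if some $C_j$ is bounded, and it equals $\bigcap_jC_j$ if that intersection is nonempty. We shall use the one-mapping case of the theorem of [10].

**Proposition 3.1.** [10, Remark 3.1 and Theorem 3.4] *Assume (A1)–(A3). Let $T$ be quasi-nonexpansive, with $I-T$ demiclosed at zero. Then (1.1) with $C=F(T)$ has a unique solution, and Algorithm 1 with $T$ in place of $U$ converges strongly to it.*

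**Lemma 3.2.** *Assume (A4). Then $F(U)=Z$, the mapping $I-U$ is demiclosed at zero, and each $d_j$ is constant on $Z$.*

*Proof.* By Lemma 2.3, the function $\Phi$ is convex and differentiable, with

$$\nabla\Phi(x)=\sum_jd_j(x)(x-P_jx)=S(x)(x-Ux).\tag{3.1}$$

Since $S(x)=0$ implies both $Ux=x$ and $x\in Z$, we get $F(U)=Z$.

Let $x_k\rightharpoonup x$ and $x_k-Ux_k\to0$. Then $\{S(x_k)\}$ is bounded, so $\nabla\Phi(x_k)\to0$. For $z\in Z$ we have $\Phi(x_k)\le\Phi(z)+\langle\nabla\Phi(x_k),x_k-z\rangle$. Weak lower semicontinuity gives $x\in Z$.

Finally, suppose that some $d_j$ differed at two points of $Z$. The cube is increasing and strictly convex on $[0,\infty)$, so their midpoint would have a smaller value of $\Phi$. □

Thus the number $N$ of constraints violated by $z\in Z$ does not depend on $z$. Since $\nabla\Phi(z)=0$, either $N=0$ or $2\le N\le M$. Define

$$q=\sqrt{\max\{N-1,0\}},\qquad\kappa=\frac1{1+q}.$$

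**Lemma 3.3.** *Assume (A4), and let $x\in H$ and $z\in Z$. Put $r_j=x-P_jx$, $s_j=z-P_jz$, $a_j=\|r_j\|$, $b_j=\|s_j\|$, $G=\nabla\Phi(x)$ and $E=\langle G,x-z\rangle$. Then*

$$\sum_jb_j^3\le\sum_ja_jb_j^2,\tag{3.2}$$

$$E\ge\sum_j(a_j+b_j)(a_j-b_j)^2,\tag{3.3}$$

$$\|G\|^2\le E\sum_j(a_j+b_j).\tag{3.4}$$

*Proof.* Lemma 2.3, applied at $x$ and at $z$, gives

$$\langle r_j,x-z\rangle\ge a_j^2-\langle r_j,s_j\rangle,\qquad\langle s_j,x-z\rangle\le\langle r_j,s_j\rangle-b_j^2.$$

By (3.1), we have $\sum_jb_js_j=0$. Multiplying the second inequality by $b_j$ and summing yields (3.2). Also, since $G=\sum_j(a_jr_j-b_js_j)$, the two inequalities give $E\ge\sum_je_j$, where

$$e_j=(a_j+b_j)\big(a_j^2-a_jb_j+b_j^2-\langle r_j,s_j\rangle\big)\ge(a_j+b_j)(a_j-b_j)^2.$$

This proves (3.3). A direct expansion shows that

$$(a_j+b_j)e_j-\|a_jr_j-b_js_j\|^2=(a_j^2+b_j^2)\big(a_jb_j-\langle r_j,s_j\rangle\big)\ge0.$$

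Hence $\|G\|\le\sum_j\sqrt{(a_j+b_j)e_j}$, and the Cauchy–Schwarz inequality gives (3.4). □

We can now prove the central estimate.

**Theorem 3.4.** *Assume (A4). Then*

$$\langle x-Ux,\,x-z\rangle\ge\kappa\,\|x-Ux\|^2,\qquad\forall x\in H,\ z\in Z.\tag{3.5}$$

*For $N\ge2$, this says that $U$ is $\frac{q-1}{q+1}$-demicontractive. For each $N\geq2$, the constant is the best possible over all families with that value of $N$.*

*Proof.* We may assume that $S(x)>0$. After dilating all sets and points, we may further assume that $\sum_ja_j=1$. Then $G=x-Ux$, and we must show that $E\ge\kappa\|G\|^2$.

If $\sum_jb_j\le q$, this follows from (3.4). So suppose that

$$\sum_jb_j>q.\tag{3.6}$$

In particular, $N\ge2$ and exactly $q^2+1$ of the numbers $b_j$ are positive.

**Case 1.** Suppose that $q\le3$. Relabel so that $b_1=\max_jb_j$, and define $\omega\ge0$ by $\sum_{j\ge2}b_j^2=\omega^2b_1^2$. The relation $b_1s_1=-\sum_{j\ge2}b_js_j$ implies $\omega\ge1$. The power mean inequalities and (3.2) give

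$$\sum_jb_j\le b_1(1+q\omega),\qquad b_1^3\Big(1+\frac{\omega^3}q\Big)\le\sum_jb_j^3\le b_1^2.$$

Therefore $\sum_jb_j\le q(1+q\omega)/(q+\omega^3)$. This is at most $q$, because $\omega^3-1\ge3(\omega-1)\ge q(\omega-1)$. We have contradicted (3.6).

**Case 2.** Suppose that $q>3$, so that $\kappa<1/4$. Put

$$J=\{j:b_j\le a_j\},\qquad D=\sum_{j\in J}(a_j-b_j),\qquad Y=\sum_{j\notin J}(b_j-a_j)^3.$$

By (3.2), the set $J$ contains an index with $b_j>0$. Thus at most $q^2$ indices lie outside $J$. By (3.6), we have $\sum_{j\notin J}(b_j-a_j)>q-1+D$. Using (3.2) again, together with $\sum_{j\in J}b_j\le1-D$, we obtain

$$\frac{(q-1+D)^3}{q^4}<Y\le\sum_{j\notin J}b_j^2(b_j-a_j)\le\sum_{j\in J}b_j^2(a_j-b_j)\le D(1-D)^2.\tag{3.7}$$

Let $\varphi(t)=t(1-t)^2-(q-1+t)^3/q^4$. Since $1-\kappa=q\kappa$ and $q-1+\kappa=q^2\kappa$, we have $\varphi(\kappa)=0$ and $\varphi'(\kappa)=1-4\kappa>0$. The derivative $\varphi'$ decreases on $[0,\kappa]$, so $\varphi\le0$ on this interval. Hence (3.7) forces

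$$D>\kappa,\qquad Y>q^2\kappa^3=\kappa(1-\kappa)^2.$$

Put $W=\sum_ja_j^2$, and note that $\|G\|\le W$. If $W\le1-\kappa$, then (3.3) gives $E\ge Y\ge\kappa W^2$, as required.

Otherwise, relabel so that $a_1=\max_ja_j$, and write $a_1=1-\epsilon$. Since $a_1\ge W$, we have $\epsilon<\kappa$. The other indices contribute at most $\epsilon$ to $D$, so $1\in J$ and $a_1-b_1>\kappa-\epsilon$. The function $t\mapsto t^2(2a_1-t)$ increases on $[0,a_1]$. Therefore (3.3) yields

$$E\ge\kappa(1-\kappa)^2+(\kappa-\epsilon)^2(2-\kappa-\epsilon).$$

From $W\le(1-\epsilon)^2+\epsilon^2$ and $2\kappa<1$, we get

$$0<\kappa(W-1+\kappa)\le\kappa^2-2\kappa\epsilon+2\kappa\epsilon^2\le(\kappa-\epsilon)^2.$$

From $W\le1-\epsilon$, we get $W+1-\kappa\le2-\kappa-\epsilon$. Consequently,

$$E\ge\kappa(1-\kappa)^2+\kappa\big(W^2-(1-\kappa)^2\big)=\kappa W^2.$$

This proves (3.5).

Expanding the square, we find that for every $\alpha>0$,

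$$\|x+\alpha(Ux-x)-z\|^2\le\|x-z\|^2-\alpha(2\kappa-\alpha)\|x-Ux\|^2.\tag{3.8}$$

The choice $\alpha=1$ gives the demicontractivity constant $1-2\kappa=\frac{q-1}{q+1}$.

For sharpness, take $H=\mathbb R$, $C_1=\dots=C_{N-1}=\{0\}$ and $C_N=\{1\}$, with any further sets equal to $\mathbb R$. Then $Z=\{\kappa\}$ and $U0=1$, so equality holds in (3.5) at $x=0$. □

**Theorem 3.5.** *Assume (A1)–(A4) and $\sup\alpha_k<2\kappa$. Then the sequence $\{x_k\}$ of the IDSA converges strongly to the unique solution of (1.1) with $C=Z$. For $M\ge2$, the condition on $\{\alpha_k\}$ holds whenever*

$$\sup\alpha_k<\frac2{1+\sqrt{M-1}}.$$

*Proof.* We use the standard device of relaxing a demicontractive mapping. Put $T=I+2\kappa(U-I)$. By (3.8) and Lemma 3.2, the mapping $T$ is quasi-nonexpansive, $F(T)=Z$, and $I-T$ is demiclosed at zero. Step 2 of the IDSA can be written as

$$y_k=w_k+\frac{\alpha_k}{2\kappa}(Tw_k-w_k).$$

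Proposition 3.1 therefore applies with relaxation parameters $\alpha_k/(2\kappa)$. The last assertion follows from $N\le M$. □

**Remark 3.6.** For $N=0$, Theorem 3.5 is the theorem of [10] for the weight (1.2). For $N=2$, and so for any two sets satisfying (A4), it also places no additional restriction on $\{\alpha_k\}$.

The sharpness in Theorem 3.4 concerns a single step and does not by itself rule out convergence for larger $\alpha_k$. The next theorem shows that convergence can fail. The mechanism is that a satisfied constraint has weight zero. Many constraints steer the iterate into their intersection. There a single distant constraint receives all the weight and throws the iterate out again.

**Theorem 3.7.** *For every $\bar\alpha\in(0,1)$ there is a constant $c_*>0$ with the following property. For every $M\ge(c_*/\bar\alpha)^2$, there are sets $C_1,\dots,C_M\subset\mathbb R^2$ and a bifunction $f$ satisfying (A1)–(A4) such that, for every choice of IDSA parameters with*

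$$\frac{c_*}{\sqrt M}\le\alpha_k\le\bar\alpha,\qquad\varepsilon_k\le1,\qquad\theta_k=\vartheta\bar\theta_k\quad\text{for a fixed }\vartheta\in[0,1],$$

*uncountably many initial points $x_0=x_1$ generate a bounded sequence $\{x_k\}$ that does not converge.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathbb D$ be the closed unit disc, $\psi(x)=|\arg x|\in[0,\pi]$ and $v=\exp(2\pi i/3)$. Consider the cones

$$K_1=\{x\neq0:\psi(x)\le\pi/3\}\cup\{0\},\qquad K_2=[0,\infty),\qquad K_3=\{0\},$$

and the sets

$$D_i=K_i+\mathbb D\quad(i=1,2,3),\qquad D_0=\{x:\langle x,v\rangle\ge R\}.\tag{3.9}$$

Here $R=\gamma\sqrt m$ and $m=\lfloor(M-1)/3\rfloor$, with $\gamma$ specified below. Our family consists of $m$ copies of each of $D_1,D_2,D_3$, one copy of $D_0$, and at most two copies of $\mathbb R^2$. Since $D_3$ is bounded, (A4) holds. Write $\rho_i$ for the distance to $D_i$, and put $d=\rho_3$. Then $\rho_1\le\rho_2\le d=\max\{|x|-1,0\}$.

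The following constants depend only on $\bar\alpha$ and are chosen in the order listed.

1. Put $\eta=1/200$, $\epsilon_0=\min\{1/12,(1-\bar\alpha)/2\}$ and $c=\frac1{16}\sin^2\frac\pi{24}\cos\frac{7\pi}{15}$.
2. Take $\Lambda>0$ with $1-(1+\epsilon_0)h\ge e^{-\Lambda h}$ for all $h\in[0,\bar\alpha]$.
3. Take $R_0>16$ with $\Lambda^{-1}\log\frac{R_0-1}{15}>\pi/c$.
4. Take $\gamma\in(0,\eta/2]$ with $3\gamma^2\le\epsilon_0\eta^2$ and $30\gamma^2e^\Lambda/\eta\le\pi/48$.
5. Take $R_1>R_0$ with $\Lambda^{-1}\log\frac{R_1-1}\eta\ge6\log\frac{R_0}\eta+\frac1\gamma+5$.
6. Put $\chi=\gamma^2/(2R_1)$ and $c_*=\sqrt6\,(2R_1+6)/\gamma$.

Since $m\ge M/6$, we have $R\ge\alpha_kR\ge2R_1+6$. In particular, $R/2\le\rho_0(x)\le3R/2$ whenever $|x|\le R_1$. Also $D_0\cap D_3=\emptyset$, so $S>0$ everywhere and $U$ is continuous.

In Steps 1–4 we study sequences satisfying

$$w_{k+1}=w_k+\alpha_k(Uw_k-w_k)+\xi_k,\qquad|\xi_k|\le\chi\alpha_k\ \text{ whenever }|w_k|\le R_1.\tag{3.10}$$

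In Step 5 we show that the IDSA is of this form. For a single iteration, we abbreviate $x=w_k$, $x^+=w_{k+1}$ and $h=\alpha_k$.

**Step 1. One iteration away from the disc.** Let $1+\eta\le|x|\le R_1$ and $\psi(x)\le4\pi/5$. Then $\rho_0\le m\eta\le md$, so $S\le4md$. The copies of $D_i$ therefore have total weight $\lambda_i=m\rho_i/S\ge\rho_i/(4d)$ for $i=1,2,3$. Write

$$x^+=\hat x+h\zeta,\qquad\hat x=x+h\sum_{i=1}^3\lambda_i(P_{D_i}x-x).$$

The remainder satisfies

$$|\zeta|\le\frac{\rho_0^2}{md}+\chi\le\frac{3\gamma^2}d\le\epsilon_0d.$$

We have $|P_{D_i}x|\le|x|$ and $|P_{D_3}x|=|x|-d$. Hence $|\hat x|\le|x|-hd/4$, while $|\hat x-x|\le hd$. It follows that the segment $[x,x^+]$ misses $\mathbb D$ and that

$$e^{-\Lambda h}d(x)\le d(x^+)\le(1-h/6)\,d(x).\tag{3.11}$$

Next we estimate the angle. By symmetry of $D_1,D_2,D_3$, we may take $\arg x\ge0$ when estimating $\psi(\hat x)$. We have $x-P_{D_i}x=t_i(x-P_{K_i}x)$, where $t_i=\rho_i/\operatorname{dist}(x,K_i)$, and $t_i=0$ if $x\in K_i$. Thus $\hat x$ is a convex combination of $x$ and the points $P_{K_i}x$, the latter having coefficients $h\lambda_it_i$. Each $P_{K_i}x$ is zero or has argument in $[0,\arg x]$. Hence $\psi(\hat x)\le\psi(x)$.

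Suppose in addition that $|x|\ge16$ and $\psi(x)\ge\pi/24$. Choose $i=2$ if $\psi(x)\le5\pi/12$, and $i=1$ otherwise. The angle $\phi$ between $x$ and $P_{K_i}x$ then lies in $[\pi/24,7\pi/15]$. Since $\operatorname{dist}(x,K_i)=|x|\sin\phi\ge2$, we have $t_i\ge1/2$ and $\lambda_i\ge\frac18\sin\phi$. So the component of $\hat x$ along the clockwise normal to $x$ is at least $\frac h{16}|x|\sin^2\phi\cos\phi$. As $|\hat x|\le|x|$, we get $\psi(\hat x)\le\psi(x)-ch$.

Finally, $|\hat x|\ge1$, so the angle between $\hat x$ and $x^+$ is at most $\frac\pi2h|\zeta|$. Altogether,

$$\psi(x^+)\le\psi(x)+\frac{5\gamma^2h}{d(x)}-\begin{cases}ch,&\text{if }|x|\ge16\text{ and }\psi(x)\ge\pi/24,\\0,&\text{otherwise.}\end{cases}\tag{3.12}$$

**Step 2. The approach to the disc.** Let

$$w_n\in\mathcal A:=\{x:R_0\le|x|\le R_1,\ \psi(x)\le3\pi/4\}.$$

As long as Step 1 applies, (3.11) gives

$$\frac{\alpha_k}{d(w_k)}\le6\Big(\frac1{d(w_{k+1})}-\frac1{d(w_k)}\Big),\qquad d(w_{k+1})\ge e^{-\Lambda}\eta.$$

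The positive error terms in (3.12) therefore sum to at most $30\gamma^2e^\Lambda/\eta\le\pi/48$. By induction, $\psi(w_k)\le3\pi/4+\pi/48<4\pi/5$. So Step 1 applies until the first index $\ell>n$ with $d(w_\ell)\le\eta$. By (3.11), this index exists, $d(w_\ell)>0$, and

$$\Lambda^{-1}\log\frac{d(w_n)}\eta\le\sum_{k=n}^{\ell-1}\alpha_k\le6\log\frac{d(w_n)}\eta+1.\tag{3.13}$$

By (3.11) and the choice of $R_0$, the parameters $\alpha_k$ used while $|w_k|\ge16$ sum to more than $\pi/c$. If $\psi(w_k)\ge\pi/24$ held at all these indices, then (3.12) would make $\psi$ negative. Hence $\psi(w_k)<\pi/24$ for some $k\in[n,\ell)$. Consequently,

$$\psi(w_\ell)\le\frac\pi{24}+\frac\pi{48}=\frac\pi{16}.$$

**Step 3. The entry into the disc.** The set $Q=\{x:1\le|x|\le2,\ \psi(x)\le\pi/12\}$ lies in $D_1\cap D_2$. For $x\in Q$, the increment $\Delta=x^+-x$ is therefore

$$\Delta=-a\frac x{|x|}+bv+\xi_k,\qquad a=\frac{hmd^2}{md+\rho_0}\le d,\qquad b=\frac{h\rho_0^2}{md+\rho_0}.\tag{3.14}$$

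The Cauchy–Schwarz inequality gives $a+b\ge h\rho_0/\sqrt{m+1}\ge h\gamma/3$. Since $\chi\le\gamma/27$, it follows that $|\xi_k|\le(a+b)/9$.

If $u$ is a unit vector with $\psi(u)\le\pi/12$, then $\langle x/|x|,u\rangle\ge1/4$ and $\langle v,u\rangle\le-1/4$. Hence

$$\langle\Delta,u\rangle\le-\frac5{36}(a+b)\le-\frac{|\Delta|}8,\qquad|\Delta|\ge\frac{h\gamma}{24}.\tag{3.15}$$

Let $w(t)$ be the piecewise linear interpolation of $\{w_k\}$. From time $\ell$ on, while the path stays in $Q$, its modulus decreases by at least $1/8$ per unit length. So it travels a length of at most $8\eta<\pi/48$ before reaching $\mathbb D$. This is too short to leave $Q$ through its straight sides.

Thus the path meets $\mathbb D$, for the first time after $n$, at a finite time $t^*>\ell$, and it lies in $Q$ on $[\ell,t^*]$. By (3.15), it enters the open disc immediately after $t^*$, also when $t^*$ is an integer. Moreover,

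$$\sum_{k=\ell}^{\lfloor t^*\rfloor-1}\alpha_k\le\frac{192\eta}\gamma\le\frac1\gamma.\tag{3.16}$$

**Step 4. Infinitely many returns.** Consider a family of sequences (3.10) in which every $w_k(s)$ depends continuously on a real parameter $s$. For a compact interval $\mathcal I$, call the pair $(\mathcal I,n)$ *good* if $w_n(\mathcal I)\subset\mathcal A$ and $|w_n|$ takes both values $R_0$ and $R_1$ on $\mathcal I$.

Let $(\mathcal I,n)$ be good, with $|w_n(s_0)|=R_0$ and $|w_n(s_1)|=R_1$. The function $t^*(s)$ is continuous on $\mathcal I$, because each path enters the open disc immediately after first meeting the closed disc. By (3.13), (3.16) and the choice of $R_1$,

$$\sum_{k=n}^{\ell(s_1)-1}\alpha_k\ge4+\sum_{k=n}^{\lfloor t^*(s_0)\rfloor-1}\alpha_k.$$

Since every $\alpha_k<1$, this gives $t^*(s_1)>t^*(s_0)+3$. Hence the range of $t^*$ contains $[p,p+2]$ for some integer $p$.

For $j\in\{p,p+1\}$, choose a compact subinterval on which $t^*$ has range exactly $[j,j+1]$. There $\ell\le j\le t^*$, so $w_j\in Q$. By (3.14), the point $w_{j+1}$ lies within distance $3$ of the ray $[0,\infty)v$. We examine the two extreme values of $t^*$.

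- Where $t^*=j+1$, we have $|w_{j+1}|=1$.
- Where $t^*=j$, we have $d(w_j)=0$. Then $b=\alpha_j\rho_0\ge R_1+3$, and so $|w_{j+1}|\ge R_1$.

There is therefore a smaller compact interval $\mathcal I_j$ on which $|w_{j+1}|$ has range exactly $[R_0,R_1]$. On $\mathcal I_j$,

$$\psi(w_{j+1})\le\frac{2\pi}3+\arcsin\frac3{16}<\frac{3\pi}4,$$

so $(\mathcal I_j,j+1)$ is good. Also $t^*\in[j,j+1)$ on $\mathcal I_j$, so $\mathcal I_p$ and $\mathcal I_{p+1}$ are disjoint. On $\mathcal I_j$ we have $|w_j|\le2$, and $|w_k|\le R_1$ for $n\le k\le j+1$.

Repeating this construction produces a binary tree of nested compact intervals. Hence, for uncountably many $s\in\mathcal I$,

$$\sup_{k\ge n}|w_k|\le R_1,\qquad\liminf_k|w_k|\le2,\qquad\limsup_k|w_k|\ge16.\tag{3.17}$$

**Step 5. Realization by the IDSA.** Dilate the family of sets by a factor $\Gamma$. Take

$$f(x,y)=\langle Ax,y-x\rangle,\qquad A=\operatorname{diag}(1,L),\qquad L\ge1.$$

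Conditions (A1)–(A3) hold with $\delta=1$. Every admissible $\mu$ satisfies $|\mu\beta_kAy|\le2|y|/L$.

The rescaled points $w_k/\Gamma$ of the IDSA obey the recursion in (3.10), with

$$\xi_k=\Gamma^{-1}\big(\theta_{k+1}(x_{k+1}-x_k)-\mu\beta_kAy_k\big).$$

If $|w_k/\Gamma|\le R_1$, then $|y_k/\Gamma|\le R_1+3R/2\le2R$, and so $|\xi_k|\le1/\Gamma+4R/L$. Choose $\Gamma$ and $L$, depending only on $M$ and $\bar\alpha$, so that this is at most $\chi c_*/\sqrt M$. Then (3.10) holds.

Start from $x_0=x_1=\Gamma sv$ with $s\in[R_0,R_1]$. The iterates depend continuously on $s$, because $U$ is continuous and $\theta_k(x_k-x_{k-1})$ is a continuous function of $x_k-x_{k-1}$. The pair $([R_0,R_1],1)$ is good, so $w_k/\Gamma$ satisfies (3.17) for uncountably many $s$. Since $|x_k-w_k|\le\varepsilon_k\to0$, the corresponding sequences $\{x_k\}$ are bounded and do not converge. □

Let $\alpha^*(M)$ be the supremum of all $a\in(0,1)$ such that the IDSA converges strongly whenever $\sup\alpha_k\le a$, for all initial points and all problems with $M$ sets satisfying (A1)–(A4).

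**Corollary 3.8.** *There is an absolute constant $c_0$ such that*

$$\frac2{1+\sqrt{M-1}}\le\alpha^*(M)\le\frac{c_0}{\sqrt M},\qquad\forall M\ge2.$$

*Proof.* The lower bound is Theorem 3.5. For the upper bound, take $c_*$ for $\bar\alpha=1/2$ and put $c_0=2c_*$. If $c_*/\sqrt M\le1/2$, apply Theorem 3.7 with $\alpha_k\equiv c_*/\sqrt M$. Otherwise $c_0/\sqrt M>1$ and there is nothing to prove. □

**Remark 3.9.** The experiments in [10] use $\alpha_k=0.99-\frac1{k+1}$, $\varepsilon_k=(k+1)^{-2}$ and $\theta_k=\vartheta\bar\theta_k$. Theorem 3.7 covers these choices for all sufficiently large $M$.

## 4. Numerical Examples

Both examples are worked out analytically. The first shows that dynamic weights change the limit.

**Example 4.1.** In $\mathbb R^2$, with $M\ge2$, take

$$C_1=\dots=C_{M-1}=[-1,0]\times[-1,1],\qquad C_M=[1,2]\times[-1,1],$$

and $f(x,y)=\langle x-(0,2),\,y-x\rangle$. Here $N=M$ and $Z=\{\kappa\}\times[-1,1]$. Under Theorem 3.5, the IDSA converges to $(\kappa,1)$.

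With equal constant weights, the fixed point set is $\{1/M\}\times[-1,1]$, and Proposition 3.1 gives the limit $(1/M,1)$. The dynamic weight thus moves the limit toward the outlying constraint.

TABLE 1. Limits and relaxation bounds in Example 4.1

| $M$ | Bound $2\kappa$ | Limit with dynamic weights | Limit with equal weights |
|---|---|---|---|
| 2 | 1 | $(1/2,1)$ | $(1/2,1)$ |
| 5 | 2/3 | $(1/3,1)$ | $(1/5,1)$ |
| 10 | 1/2 | $(1/4,1)$ | $(1/10,1)$ |
| 50 | 1/4 | $(1/8,1)$ | $(1/50,1)$ |

Theorem 3.7 makes no claim about the measure of the bad initial points. The second example shows that, for relaxations near $1$, they can fill an open set.

**Example 4.2.** With the sets (3.9), take $n^3$ copies of $D_1$, $n^2$ copies of $D_2$, $n$ copies of $D_3$, and the singleton $\{p_0\}$, where $p_0=20v=(-10,10\sqrt3)$. Put $p_{i+1}=Up_i$, and let $n\to\infty$.

- The point $p_1$ is a convex combination of points of $D_1$, so $p_1\in D_1$. It tends to $P_{D_1}p_0=(5-\frac{\sqrt3}2,\ 5\sqrt3+\frac12)$.
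- At $p_1$, the copies of $D_1$ have weight zero. So $p_2$ is a convex combination of $P_{D_2}p_1$, with weight tending to $1$, and a point tending to $\lim p_1/|p_1|\in\operatorname{int}D_2$. Thus $p_2\in D_2$ for large $n$, and $p_2\to(5-\frac{\sqrt3}2,\ 1)$.
- It follows that $p_3=u+\sigma(p_0-u)$, where $u=p_2/|p_2|$ and $0<\sigma\to0$. Since $\lim\langle p_0,u\rangle<0$, we have $|p_3|<1$ for large $n$.

Fix such an $n$. The mapping $U$ is continuous and equals $p_0$ on $\mathbb D$. Working backward from $p_3$, choose open discs $O_i\ni p_i$ with disjoint closures such that $U(\overline{O_i})\subset O_{i+1}$, with indices taken modulo $4$. By compactness, these inclusions survive small uniform perturbations of $U$.

Now let $f(x,y)=\langle x,y-x\rangle$, and suppose that $1-\inf\alpha_k$, $\mu$ and $\sup\varepsilon_k$ are sufficiently small. For every $x_0=x_1\in O_0$, the points $w_k$ visit $O_0,O_1,O_2,O_3$ cyclically. Hence $\{x_k\}$ does not converge.

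## 5. Conclusion

With distance-proportional weights, the averaged projection remains useful on inconsistent constraints. Its fixed points minimize the sum of the cubed distances, and when they exist it is demicontractive with the sharp constant of Theorem 3.4. The cost of the dynamic weight lies in the relaxation. The largest range that guarantees convergence of the IDSA on all problems satisfying (A1)–(A4) has order $M^{-1/2}$, whereas constant weights require no restriction depending on $M$.

We have determined the one-step constant exactly, but the convergence threshold $\alpha^*(M)$ only up to a constant factor. Its precise asymptotics remain open. So does the question of whether nonconvergence can occur on a set of positive measure when the relaxation is of order $M^{-1/2}$.

## References

[1] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition. Springer, Cham, 2017.

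[2] E. Blum and W. Oettli. From optimization and variational inequalities to equilibrium problems. *The Mathematics Student*, 63:123–145, 1994.

[3] P. L. Combettes and P. Bondon. Hard-constrained inconsistent signal feasibility problems. *IEEE Transactions on Signal Processing*, 47:2460–2468, 1999.

[4] J. Camacho, M. J. Cánovas, J. E. Martínez-Legaz, and J. Parra. Feasibility problems via paramonotone operators in a convex setting. arXiv:2307.00979, 2023.

[5] Y. Censor and M. Zaknoon. Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review. arXiv:1802.07529, 2018.

[6] P. L. Combettes. Inconsistent signal feasibility problems: least-squares solutions in a product space. *IEEE Transactions on Signal Processing*, 42:2955–2966, 1994.

[7] L. Cooper. An extension of the generalized Weber problem. *Journal of Regional Science*, 8:181–197, 1968.

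[8] T. L. Hicks and J. D. Kubicek. On the Mann iteration process in a Hilbert space. *Journal of Mathematical Analysis and Applications*, 59:498–504, 1977.

[9] A. N. Iusem and A. R. De Pierro. Convergence results for an accelerated nonlinear Cimmino algorithm. *Numerische Mathematik*, 49:367–378, 1986.

[10] M. Khonchaliew, N. Nimana, and N. Petrot. Inertial dynamic subgradient algorithm for solving equilibrium problems over common fixed point sets. *Optimization Eruditorum*, 2(2):132–145, 2025.

[11] Ş. Măruşter. The solution by iteration of nonlinear equations in Hilbert spaces. *Proceedings of the American Mathematical Society*, 63:69–73, 1977.

[12] N. Petrot, M. Prangprakhon, P. Promsinchai, and N. Nimana. A dynamic distributed conjugate gradient method for variational inequality problem over the common fixed-point constraints. *Numerical Algorithms*, 93:639–668, 2023.

[13] I. Yamada. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pages 473–504. North-Holland, Amsterdam, 2001.
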